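# Cyclic Coordinate Ascent for Max-Min Fair MIMO Transceiver Design Has No Computable Worst-Case Convergence Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider maximizing the minimum signal to interference plus noise ratio (SINR) in a single-stream multi-input multi-output (MIMO) interference channel. Liu, Dai, and Luo proposed an exact and an inexact cyclic coordinate ascent algorithm for this problem and proved that their accumulation points are stationary. We show that, in exact arithmetic, this guarantee cannot be improved to a computable rate of convergence or to convergence of the iterates. We construct channels with a fixed number of users and at most two antennas per node on which both algorithms, started at or near the channel matched beamformer, simulate a universal computer. If the computation halts, the minimum SINR converges to the global optimum. Otherwise it converges to a value that is smaller by a factor as large as we wish. Hence no computable bound on the number of iterations exists, even for runs that converge to the global optimum. We also give a 17-user channel on which the iterates fail to converge from an open set of initial points. If all transmitters or all receivers have one antenna, both algorithms converge to the optimal value from every initial point with positive SINRs.

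**Index Terms:** Beamforming, coordinate ascent, max-min fairness, MIMO interference channel, undecidability.

## I. Introduction

Multi-antenna networks control interference by choosing transmit and receive beamformers jointly. The joint problem is nonconvex, but either side is easy to optimize when the other is fixed. Most design methods therefore alternate between the two sides. To use such a method, one needs to know how long to run it and whether the beamformers settle down.

For the max-min fairness criterion, the complexity of the design problem is well understood. It is polynomial time solvable when all receivers [2] or all transmitters [3] have one antenna. Liu, Dai, and Luo [1] proved strong NP-hardness with two antennas on one side and three on the other, and two on each side were later shown to suffice [4], [5]. In [1] they also proposed the exact and inexact cyclic coordinate ascent algorithms (ECCAA and ICCAA). Both increase the minimum SINR monotonically, and all their accumulation points are stationary. In the simulations of [1], a few iterations give most of the gain. The theory gives no rate and does not assert that the iterates converge.

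Stronger guarantees hold in neighboring settings. Alternating power control and receiver design converges superlinearly for power minimization [6]. Block coordinate methods for semialgebraic problems converge under smoothness and uniform strong convexity assumptions [7]. On the negative side, Powell [8] gave cycling examples with three blocks, and Bolte and Pauwels [9] built smooth convex functions on which two-block minimization does not converge. Boche, Pohl, and Poor [10] built computable functions for which a block update, or the limiting minimizer, is not computable. These objectives are designed for the purpose, and the examples do not transfer to the SINR. For the k-means method, predicting the output is PSPACE-complete [11]. We know of no earlier iteration lower bound or nonconvergence example for ECCAA or ICCAA.

This paper makes two contributions. First, we prove that it is undecidable whether either algorithm converges to the global optimum or to an arbitrarily small fraction of it. This holds with a fixed number of users, at most two antennas per node, bounded channel coefficients, and the initialization used in [1]. Every step is computable and unique up to phases, and the optimal value is known in closed form. Predicting these algorithms is thus strictly harder than solving the NP-hard problem they address. Second, we show that their iterates need not converge. Both are worst-case results for specially constructed channels in exact arithmetic.

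Our construction makes the receive beamformers follow a recursion resembling the replicator dynamics, which Andrade, Frongillo, and Piliouras [12] proved Turing complete in continuous time. They identify accumulating errors as the obstacle in discrete time. We control such errors by letting the scale of the computation grow geometrically. Computing with piecewise constant velocities goes back to [13], and letting the smallest coordinate select the next update is the idea of the Waterfall Model [14]. The lengthening cycle in our nonconvergence example is in the spirit of Shapley [15].

*Notation:* Bold letters denote vectors and matrices, $(\cdot)^\dagger$ is the Hermitian transpose, and $\mathbf e_i$ is the $i$-th coordinate vector. A vector is "within $\epsilon$" of another if this holds in every coordinate. The letters $C,c$ denote positive constants that may change from line to line.

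## II. Problem Formulation

There are $K$ users. User $k$ has $N_k$ transmit antennas, $M_k$ receive antennas, and power budget $P_k$. The channel from transmitter $j$ to receiver $k$ is $\mathbf H_{kj}$, and all noise powers are normalized to one. For complex transmit beamformers $\mathbf v_k$ and receive beamformers $\mathbf u_k\ne\mathbf 0$, put

$$p_k=|\mathbf u_k^\dagger\mathbf H_{kk}\mathbf v_k|^2,\qquad Q_k=\|\mathbf u_k\|^2+\sum_{j\ne k}|\mathbf u_k^\dagger\mathbf H_{kj}\mathbf v_j|^2 .$$

The SINR of user $k$ is $p_k/Q_k$, which does not depend on the scaling of $\mathbf u_k$. The design problem is

$$G^*=\max\{G(\mathbf u,\mathbf v):\|\mathbf v_k\|^2\le P_k\ \forall k\},\qquad G(\mathbf u,\mathbf v)=\min_k p_k/Q_k. \tag{1}$$

Given $\mathbf v^n$, both algorithms choose each $\mathbf u_k^n$ to maximize the SINR of user $k$. With $\mathbf u=\mathbf u^n$, they then obtain $\mathbf v^{n+1}$ from the constraints

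$$\mathbf u_k^\dagger\mathbf H_{kk}\mathbf v_k\ge\theta\|\mathbf u_k\|+\sqrt{\gamma Q_k},\qquad \|\mathbf v_k\|^2\le P_k\quad\forall k, \tag{2}$$

where the left side of the first inequality is required to be real. Write $G_{2n}=G(\mathbf u^n,\mathbf v^n)$ and $G_{2n+1}=G(\mathbf u^n,\mathbf v^{n+1})$.

- **ECCAA** sets $\theta=0$ and maximizes $\gamma$.
- **ICCAA** sets $\gamma=G_{2n}$ and maximizes $\theta$.

These are problems (18) and (22) of [1]. Denote the resulting parameters by $(\gamma_n,\theta_n)$. After a phase rotation, $\mathbf v^n$ satisfies (2) with $(\gamma,\theta)=(G_{2n},0)$. Hence $\theta_n\ge0$, and $G_n$ is nondecreasing with a limit $G_\infty$. We run the algorithms in exact arithmetic and without a termination test.

The *channel matched beamformer* transmits at full power along the dominant right singular vector of each $\mathbf H_{kk}$. It is the initial point used in [1].

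## III. Limits of the Convergence Theory

A two-counter machine is a finite program acting on two nonnegative integers. An instruction increments a counter, decrements a positive counter, branches on whether a counter is zero, or halts. By Minsky's theorem [16, Ch. 14], there is such a machine $\mathcal U$ for which it is undecidable, given $\nu$, whether $\mathcal U$ halts from the counter values $(\nu,0)$. We fix this machine.

*Theorem 3.1:* There is an integer $K$ such that, for every $\Gamma>1$, there is a computable sequence of $K$-user channels $\mathcal H_0,\mathcal H_1,\dots$ with the following properties.

1) Every node has at most two antennas, and all channel coefficients are real with rational squares. The channels have the same integer power budgets and the same optimal value $G^*\ge\Gamma$. They differ only in certain rational coefficients lying in $[-1,0]$.

2) Run ECCAA or ICCAA on $\mathcal H_\nu$ from any feasible point in a neighborhood, depending on $\nu$, of the channel matched beamformer. Then every update is unique up to phases and the scaling of the $\mathbf u_k$, and

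$$G_\infty=\begin{cases}G^*,&\text{if }\mathcal U\text{ halts from }(\nu,0),\\ 1,&\text{otherwise.}\end{cases}$$

*Corollary 3.2:* Run either algorithm on these channels from the channel matched beamformer. There is no computable function $f$ such that $G_{f(\nu)}>1$ for every $\nu$ with $G_\infty=G^*$. In particular, every computable stopping rule that always terminates returns at most $G^*/\Gamma$ on some run that would have converged to $G^*$.

*Proof:* For given $n$ and $\nu$, the statement $G_n>1$ is a first-order sentence over the reals, so it is decidable [17]. Testing it at $n=f(\nu)$ would decide whether $\mathcal U$ halts. A stopping rule violating the last claim would define such an $f$. ■

*Theorem 3.3:* For every $\Gamma>1$, there is a real 17-user channel with at most two antennas per node and $G^*\ge\Gamma$ on which the following holds. From every feasible point in a neighborhood of the channel matched beamformer, both algorithms have unique updates in the above sense, and $G_\infty=1$. One user's transmit beamformer has, up to phase, both $(1,0)^T$ and $(0,1)^T$ as accumulation points.

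Adding antennas with zero channel coefficients does not change $\{G_n\}$. Apart from uniqueness on the unused antennas, both theorems therefore hold for all antenna numbers $M_k,N_k\ge2$. The next statement shows that Theorem 3.1 needs multiple antennas on both sides. It agrees with a numerical observation in [1] and follows from a standard power control argument, given in Appendix B.

*Proposition 3.4:* If $N_k=1$ for all $k$, or $M_k=1$ for all $k$, then both algorithms have $G_\infty=G^*$ whenever $G_0>0$.

## IV. Channel Construction

We store data in small receive coefficients $y_j$, all of which tend to zero. Certain transmit beamformers depend essentially on the ratios of these coefficients, and they in turn set the rates of decay. The ratios can therefore keep changing while the objective converges. A further coefficient $z$ is suppressed until a designated $y_h$ becomes dominant. It then grows and leads the algorithm to the global optimum.

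### A. The Network

The construction takes an integer $A\ge2$, an index set $J\not\ni0$ of size $D\ge4$ with a distinguished element $h$, and an integer matrix $\mathbf a=(a_{ij})_{i,j\in J}$ satisfying

$$a_{ii}=0,\qquad |a_{ij}|\le5,\qquad a_{hj}\ge2\quad(j\ne h).$$

In this section, constants depend only on $\mathbf a$ and $A$. Let $q=1.01$, and for $i\ne j$ put

$$c_{ij}=\frac{5-4q^{a_{ij}}}{2q^{a_{ij}}-1}\in[\tfrac12,2].$$

For $\mathbf x\in[0,1]^J$, define

$$\hat d_j=(1-x_j)^2+\sum_{i\ne j}x_i^2,\qquad \hat p_j=1+(1-x_j)^2+\sum_{i\ne j}c_{ij}x_i^2,$$

$$V_j(\mathbf x)=\log_q\frac{1+\hat d_j+\hat p_j}{2\hat p_j}.$$

The map $\mathbf V$ is Lipschitz, and substitution gives $V_j(\mathbf e_i)=a_{ij}$. Moreover, $V_j$ has the sign of $\sum_{i\ne j}(1-c_{ij})x_i^2$, and $1-c_{ij}$ has the sign of $a_{ij}$. By compactness, there is $c_0>0$ such that

$$a_{ij}<0<a_{ji}\quad\Longrightarrow\quad V_i-V_j\ge c_0\ \text{ on the segment }[\mathbf e_i,\mathbf e_j]. \tag{3}$$

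Fix a rational $\tau\in(0,1/4)$ such that $V_j-V_h\ge1$ for all $j\ne h$ whenever $\mathbf x$ is within $2\tau$ of $\mathbf e_h$. Put $B=5A^2/\tau$ and $J_0=J\cup\{0\}$.

The network has the $3D+5$ users listed below. The channel parameters $\eta_j,\eta_{\mathsf W}\in[0,1]$ will carry the input. Up to phases and receiver scaling, any design with $G>0$ has the form shown. We call $x_i,m_j,w$ its *shapes*.

| User | $(N_k,M_k)$ | $\mathbf H_{kk}$ | $\mathbf v_k^T/\sqrt{p_k}$ | $\mathbf u_k^\dagger$ |
|---|---|---|---|---|
| comparator $\mathsf C_i$, $i\in J$ | $(2,1)$ | $(1,1)$ | $(x_i,1-x_i)$ | $1$ |
| echo $\mathsf E_j$, $j\in J_0$ | $(2,1)$ | $(1,0)$ | $(1,m_j-\eta_j)$ | $1$ |
| trigger $\mathsf W$ | $(2,1)$ | $(1,0)$ | $(1,w-\eta_{\mathsf W})$ | $1$ |
| register $\mathsf R_j$, $j\in J_0$ | $(1,2)$ | $(1,0)^T$ | $1$ | $(1,y_j)$ |
| trigger $\mathsf Z$ | $(1,2)$ | $(1,0)^T$ | $1$ | $(1,z)$ |
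| sink $\mathsf S$ | $(1,1)$ | $1$ | $1$ | $1$ |

The cross channels are chosen so that $Q_{\mathsf C_i}=Q_{\mathsf E_0}=Q_{\mathsf W}=1$ and

$$\begin{aligned}
Q_{\mathsf E_j}&=1+p_{\mathsf C_j}|1-x_j|^2+\sum_{i\ne j}c_{ij}p_{\mathsf C_i}|x_i|^2, &&j\in J,\\
Q_{\mathsf R_j}&=1+(1+d_j)|y_j|^2+p_{\mathsf E_j}|y_j-m_j|^2, &&j\in J_0,\\
Q_{\mathsf Z}&=1+(1+d_{\mathsf Z})|z|^2+A^2p_{\mathsf W}|1-zw|^2,\\
Q_{\mathsf S}&=1+\sum_{j\in J_0}p_{\mathsf R_j}+p_{\mathsf E_0}+p_{\mathsf Z}+p_{\mathsf W}|w|^2,
\end{aligned} \tag{4}$$

where

$$d_j=p_{\mathsf C_j}|1-x_j|^2+\sum_{i\ne j}p_{\mathsf C_i}|x_i|^2\quad(j\in J),$$

$$d_0=\sum_{j\in J}p_{\mathsf E_j},\qquad d_{\mathsf Z}=B^2p_{\mathsf C_h}|1-x_h|^2 .$$

Each interference term comes from a different link. Explicitly,

$$\mathbf H_{\mathsf R_j\mathsf E_j}=\begin{pmatrix}-\eta_j&-1\\1&0\end{pmatrix},\quad \mathbf H_{\mathsf Z\mathsf W}=A\begin{pmatrix}1&0\\-\eta_{\mathsf W}&-1\end{pmatrix},\quad \mathbf H_{\mathsf S\mathsf W}=(\eta_{\mathsf W},1).$$

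Every other link in (4) has one nonzero entry, equal to $1$, $\sqrt{c_{ij}}$, or $B$. For instance, the term $p_{\mathsf C_i}|x_i|^2|y_j|^2$ joins the first antenna of $\mathsf C_i$ to the second antenna of $\mathsf R_j$. All remaining channels are zero. Inspection gives two properties.

- **(P1)** A user interferes only with users in later rows of the table.
- **(P2)** If $y_0\ne0$ and $k\ne\mathsf S$, the map $\mathbf v_k\mapsto(\mathbf u_l^\dagger\mathbf H_{lk}\mathbf v_k)_{l\ne k}$ is injective.

The sink has budget $P_{\mathsf S}=D+4+A^2$. All other users have an integer budget $P\ge P_{\mathsf S}$, chosen so large that it is respected by every design with

$$|y_j|,|m_j|\le1,\quad x_i\in[0,1],\quad |z|,|w|\le A\sqrt{P_{\mathsf S}},\quad p_k\le P_{\mathsf S}Q_k\ \ \forall k. \tag{5}$$

By (P1), such a $P$ exists independently of the $\eta$'s.

We now compute $G^*$. With $\kappa=\gamma A^2$, let

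$$f_\gamma(z,w)=|z|^2+|w|^2+\kappa|1-zw|^2,\qquad \varphi_\gamma(t)=\min_wf_\gamma(t,w)=t^2+\frac{\kappa}{1+\kappa t^2}.$$

Substituting $p_k\ge\gamma Q_k$ into (4) shows that every feasible design with $G\ge\gamma>0$ satisfies

$$P_{\mathsf S}\ge\gamma+\gamma^2\Big(D+3+\sum_{j\in J_0}|y_j|^2+\varphi_\gamma(|z|)\Big). \tag{6}$$

The right side increases strictly with $\gamma$. For $\kappa\ge1$, the minimum of $f_\gamma$ is $2-1/\kappa$, attained at $z=w=\sqrt{1-1/\kappa}$. With these values, $y_j=m_j=0$, $x_i=1$, and $p_k=\gamma Q_k$, the power of the sink equals the right side of (6). Hence $G^*$ is the unique root $\gamma>1$ of

$$P_{\mathsf S}=\gamma+\gamma^2\big(D+5-1/(\gamma A^2)\big), \tag{7}$$

and $G^*\ge A/\sqrt{D+6}$.

### B. One Iteration

*Lemma 4.1:* Suppose that $G_{2n}>0$ and that $\mathbf u^n$ has $0<|y_j|\le1$ for $j\in J_0$ and $0<|z|\le A\sqrt{P_{\mathsf S}}$. For either algorithm, $\mathbf v^{n+1}$ is unique up to phases, the first inequality in (2) is tight for every user, and $p_{\mathsf S}=P_{\mathsf S}$. The numbers $s_k=p_k/Q_k$ and $\mu_k=\sqrt{\gamma_ns_k}$ satisfy

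$$\gamma_n\le\mu_k\le s_k\le(\sqrt{\gamma_n}+\theta_n)^2\le P_{\mathsf S}. \tag{8}$$

The shapes of $\mathbf v^{n+1}$ are

$$m_j=y_j,\qquad x_i=\frac{\beta_i}{\alpha_i+\beta_i},\qquad w=\frac{\mu_{\mathsf Z}A^2\bar z}{1+\mu_{\mathsf Z}A^2|z|^2}, \tag{9}$$

where

$$\begin{aligned}
\alpha_i&=\sum_{j\in J\setminus\{i\}}\big(\mu_{\mathsf R_j}|y_j|^2+c_{ij}\mu_{\mathsf E_j}\mu_{\mathsf R_0}|y_0|^2\big),\\
\beta_i&=\mu_{\mathsf R_i}|y_i|^2+\mu_{\mathsf E_i}\mu_{\mathsf R_0}|y_0|^2+1_{\{i=h\}}B^2\mu_{\mathsf Z}|z|^2 .
\end{aligned}$$

The next receive coefficients are

$$y_j^{n+1}=\frac{p_{\mathsf E_j}\,y_j}{1+d_j+p_{\mathsf E_j}},\qquad z^{n+1}=\frac{A^2p_{\mathsf W}\bar w}{1+d_{\mathsf Z}+A^2p_{\mathsf W}|w|^2}, \tag{10}$$

and they again satisfy the hypothesis.

*Proof:* Drop all budgets from (2) except that of the sink, and restrict to $\gamma\ge G_{2n}$ and $\theta\ge0$. The sink's constraint gives $\theta+\sqrt\gamma\le\sqrt{P_{\mathsf S}}$. A bound on $\mathbf v_l$ bounds $Q_l$, so (P1) and (P2) bound all beamformers, working backward from the sink. Thus the relaxed problem has an optimum.

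For given shapes and $(\gamma,\theta)$, let $p_k^\circ$ solve

$$p_k=\big(\theta\|\mathbf u_k\|+\sqrt{\gamma Q_k}\big)^2 \tag{11}$$

in the order of the table. Every feasible point has $p_k\ge p_k^\circ$. By (P2), strict inequality for any user propagates to the sink. At the optimal parameters, no choice of shapes has $p_{\mathsf S}^\circ<P_{\mathsf S}$, since otherwise the objective could be increased by continuity. Therefore every optimum satisfies (11), has $p_{\mathsf S}=P_{\mathsf S}$, and has shapes that minimize $Q_{\mathsf S}$ subject to (11). Since $Q_k\ge\|\mathbf u_k\|^2$, (8) follows.

The midpoint of two optima is an optimum, so its constraints are also tight. As $\sqrt{Q_k}$ is strictly convex in the vector of interference amplitudes, the two optima have the same amplitudes. They coincide by (P2).

In (11) we have $\partial p_k/\partial Q_k=\mu_k$. The shape $m_j$ occurs only in $Q_{\mathsf R_j}$, so stationarity gives $m_j=y_j$. The derivatives of $Q_{\mathsf S}$ with respect to $Q_{\mathsf R_j}$, $Q_{\mathsf Z}$, and $Q_{\mathsf E_j}$ ($j\in J$) are then $\mu_{\mathsf R_j}$, $\mu_{\mathsf Z}$, and $\mu_{\mathsf E_j}\mu_{\mathsf R_0}|y_0|^2$. By the chain rule, $x_i$ is stationary for $\alpha_i|x|^2+\beta_i|1-x|^2$, and $w$ is stationary for $|w|^2+\mu_{\mathsf Z}A^2|1-zw|^2$. This proves (9).

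By (8) and (9), the solution satisfies (5), so it respects the dropped budgets. Minimizing $Q_{\mathsf R_j}$ and $Q_{\mathsf Z}$ gives (10). The new coefficients are nonzero and satisfy

$$|y_j^{n+1}|\le\tfrac{P}{P+1}|y_j^n|,\qquad |z^{n+1}|\le\min\{\tfrac12A\sqrt{s_{\mathsf W}},\ P_{\mathsf S}^2A^4|z^n|\}. \tag{12}$$

This proves the last claim. ■

### C. The Limit of the Minimum SINR

For $\boldsymbol\ell\in\mathbb R^J$, define the *gaps* and *weights*

$$g_j=\ell_j-\min_l\ell_l,\qquad \pi_j(\boldsymbol\ell)=\frac{q^{-2\ell_j}}{\sum_lq^{-2\ell_l}}.$$

An *$E$-orbit* is a finite or infinite sequence satisfying

$$\boldsymbol\ell^{n+1}=\boldsymbol\ell^n+\mathbf V(\boldsymbol\pi(\boldsymbol\ell^n))+\boldsymbol\xi^n,\qquad \sum_n\|\boldsymbol\xi^n\|_\infty\le E .$$

For a run of either algorithm, put

$$\ell_j^n=-\log_q(2^n|y_j^n|),\qquad Y_n=\sum_{j\in J}|y_j^n|^2,\qquad \omega_n=\frac{|y_0^n|^2+|z^n|^2}{Y_n}.$$

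The weights are then $\pi_j^n=|y_j^n|^2/Y_n$. Let $n_h\le\infty$ be the first $n$ with $\pi_h^n>1-\tau$.

*Proposition 4.2:* There are positive constants $E,L_0,\bar\omega$ with the following property. Suppose that $\mathbf v^0$ is feasible with all $p_k\ge1$, and that $\mathbf u^0$ has $0<|y_j^0|\le1$ for $j\in J_0$, $z^0\ne0$, $\omega_0\le\bar\omega$, and $g_h^0\ge L_0$. Then, for either algorithm:

1) the sequence $(\boldsymbol\ell^n)_{n\le n_h}$ is an $E$-orbit;

2) if $n_h=\infty$, then $G_\infty=1$, $p_{\mathsf C_i}\to1$, and $\mathbf x^{n+1}-\boldsymbol\pi^n\to\mathbf 0$;

3) if $n_h<\infty$, then $G_\infty=G^*$.

*Proof:* Taking $y_j=z=0$ shows that $G_0\ge c$. For small $\bar\omega$, Lemma 4.1 applies at every iteration. Put $\delta_n=|1-\gamma_n|+\theta_n$. By (8), all $s_k$ and $\mu_k$ are of the form $e^{O(\delta_n)}$. Let $n_+\le\infty$ be the first $n$ with $G_{2n+1}>1$.

*Step 1.* We show that, for a constant $\rho\in(1/4,1)$,

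$$\delta_n\le C\rho^n\qquad(n<n_+). \tag{13}$$

The budgets give $Q_k\le C\|\mathbf u_k\|^2$, so (2) implies

$$\sqrt{G_{2n+1}}\ge\sqrt{G_{2n}}+c\,\theta_n. \tag{14}$$

With $\Delta_n=1-\sqrt{G_{2n}}$, it follows that $\delta_n\le C\Delta_n$ for $n<n_+$.

Suppose that $|z^n|^2\le A^2/2$, which implies $\varphi_1(|z^n|)\le A^2$. Consider the transmit design with $m_j=y_j^n$, $x_i=1$, $w$ minimizing $f_1(z^n,\cdot)$, $p_k=Q_k$ for $k\ne\mathsf S$, and $p_{\mathsf S}=P_{\mathsf S}$. It is feasible by (5), and it has $Q_{\mathsf S}\le P_{\mathsf S}+C\sum_{j\in J_0}|y_j^n|^2$. By (12), its value $G'$ satisfies $\sqrt{G'}\ge1-C(\frac P{P+1})^n$.

For ECCAA we have $G_{2n+1}\ge G'$. For ICCAA we have $\theta_n\ge\sqrt{G'}-\sqrt{G_{2n}}$, since $Q_k\ge\|\mathbf u_k\|^2$ and $\theta_n\ge0$. In both cases,

$$\Delta_{n+1}\le(1-c)\Delta_n+C\big(\tfrac P{P+1}\big)^n .$$

This proves (13) at time $n$, provided that $|z^t|^2\le A^2/2$ for all $t<n$.

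Choose a constant $n_0$ such that the bound in (13) implies $s_{\mathsf W}\le2$ when $n\ge n_0$. Since $|z^0|^2\le D\bar\omega$, (12) gives $|z^n|^2\le A^2/2$ for $n\le n_0$ if $\bar\omega$ is small. For $n_0\le n<n_+$, (12) and $s_{\mathsf W}\le2$ give $|z^{n+1}|^2\le A^2/2$. Thus (13) follows by induction.

*Step 2.* We prove 1) and 2). By (10), $\hat p_j\ge(1+\hat d_j)/2$, and $D\ge4$,

$$\frac{y_j^{n+1}}{y_j^n}=\frac{e^{O(\delta_n)}}{2}\,q^{-V_j(\mathbf x^{n+1})}\ge\frac{e^{-C\delta_n}}3\quad(j\in J),\qquad \frac{y_0^{n+1}}{y_0^n}\le\frac{e^{C\delta_n}}6. \tag{15}$$

If $n<n_h$ and $(2D+B^2)\omega_n\le1$, then (9) gives $1-x_h^{n+1}\ge e^{-C\delta_n}\tau/2$. Hence

$$\frac{|z^{n+1}|}{|z^n|}\le e^{C\delta_n}\frac{4A^4}{B^2\tau^2}\le\frac{e^{C\delta_n}}6,$$

and so $\omega_{n+1}\le e^{C\delta_n}\omega_n/4$. For small $\bar\omega$, induction and (13) yield

$$\omega_n\le C4^{-n}\bar\omega\le(2D+B^2)^{-1}\qquad(n\le\min\{n_+,n_h\}).$$

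At these times $A^4|z^n|^2\le Y_n$. Since $\varphi_1(t)\ge A^2-A^4t^2$, (6) gives $G_{2n+1}\le1$. Thus $n_+$ is not among these times, and every finite $n\le n_h$ has $n<n_+$.

By (9), $\mathbf x^{n+1}=\boldsymbol\pi^n+O(\delta_n+\omega_n)$. Together with (13), (15), and the Lipschitz property of $\mathbf V$, this proves 1) and 2).

*Step 3.* Let $n_h<\infty$ and write $\gamma=G_\infty$. Step 1 gives $\gamma\ge1$. By (14), $\theta_n\to0$, so all $s_k$ and $\mu_k$ tend to $\gamma$. Also $y_j^n\to0$ and

$$d_{\mathsf Z}|z^n|^2\le C(1-x_h)\beta_h\le C\alpha_h\to0 .$$

The identity $P_{\mathsf S}=s_{\mathsf S}Q_{\mathsf S}$ therefore becomes

$$P_{\mathsf S}=\gamma+\gamma^2\big(D+3+\varphi_\gamma(|z^n|)\big)+o(1). \tag{16}$$

Suppose that $z^n\to0$. Then (16) gives $\gamma=1$, so $n_+=\infty$. By (13) and (15), $|y_0^n|^2/Y_n\le C4^{-n}$ for all $n$. Hence (9) gives

$$|x_i^{n+1}-\pi_i^n|\le C\rho^n\quad(i\ne h),\qquad x_h^{n+1}\ge\pi_h^n-C\rho^n .$$

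Gaps change by at most a constant per step, and $g_h=0$ at time $n_h$, so $n_h\ge cL_0$. Take $L_0$ large. At any $n\ge n_h$ with $\pi_h^n>1-\tau$, the vector $\mathbf x^{n+1}$ is then within $2\tau$ of $\mathbf e_h$. By (15), every difference $\ell_j-\ell_h$ with $j\ne h$ grows by at least $1/2$ in that step. Induction gives $\pi_h^n\to1$, and so $x_h^n\to1$. Now (9) and (10) give $z^{n+1}/z^n\to A^4>1$, a contradiction.

Thus $|z^n|\to t>0$ along a subsequence. On it, $\alpha_h\to0$ while $\beta_h$ stays bounded away from zero, so $x_h^{n+1}\to1$. Let $\psi(s)=\kappa s/(1+\kappa s^2)$, the unique minimizer of $f_\gamma(s,\cdot)=f_\gamma(\cdot,s)$. By (9) and (10), $|z^{n+1}|\to t'=\psi(\psi(t))$ along the subsequence. We have

$$\varphi_\gamma(t')\le f_\gamma(t',\psi(t))\le f_\gamma(t,\psi(t))=\varphi_\gamma(t),$$

and (16) forces equality. Hence $t'=t$. With $w=\psi(t)$, this means $w=\kappa t(1-tw)$ and $t=\kappa w(1-tw)$, so $w=t=\sqrt{1-1/\kappa}$. Then (16) reduces to (7), and $\gamma=G^*$. ■

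### D. The Initial Point

Let $\mathbf g$ be an integer vector with minimum zero and $g_h\ge L_0+1$. Set $\eta_j=q^{-g_j}$ for $j\in J$, and let $\eta_0=\eta_{\mathsf W}$ be a small positive rational constant. The channel matched beamformer has $m_j=\eta_j$, $w=\eta_{\mathsf W}$, and all $p_k>1$. For $j\in J$ it has $p_{\mathsf E_j}=P$ and $d_j=DP/2$. The first receive update gives

$$y_j^0=\frac{P\,q^{-g_j}}{1+DP/2+P}\quad(j\in J),\qquad 0<|y_0^0|,|z^0|\le C\eta_0 .$$

So the initial gap vector is $\mathbf g$, and $\omega_0<\bar\omega$. By continuity, all feasible points in some neighborhood satisfy the hypotheses of Proposition 4.2 and have initial gaps within $1$ of $\mathbf g$.

## V. Simulation of Counter Machines

It remains to choose $\mathbf a$ and $\mathbf g$. In both proofs below we first fix $\mathbf a$, then an integer $A\ge\Gamma\sqrt{D+6}$, then the constants of Proposition 4.2, and finally a large integer $L>L_0$. A finite $E$-orbit extends to an infinite one by setting the remaining errors to zero, so we consider infinite orbits.

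### A. One Phase

Say that $j$ *takes the lead* at time $n$ if $g_j^n=0$ and all other gaps are at least $L$, except possibly that of one index $i$ with $a_{ij}<0<a_{ji}$. The next lemma says that the gaps then move with velocity $\mathbf a_j$, the $j$-th row of $\mathbf a$, with bounded error however long the phase lasts. It is proved in Appendix A.

*Lemma 5.1:* Given $\mathbf a$ and $E$, there is a constant $C_1$ such that the following holds for all sufficiently large $L$ and every $E$-orbit. Let $j$ take the lead at time $n$ with gap vector $\mathbf g$. Let $k$ satisfy $a_{jk}=-1$ and $a_{kj}>0$, and put $T=g_k$ and $\bar{\mathbf g}(t)=\mathbf g+t\mathbf a_j$. Assume that

a) $\bar g_l(T)\ge2L$ for all $l\notin\{j,k\}$;

b) $q^{g_l}\ge T$ for all $l\ne j$ with $a_{jl}=0$.

Then $k$ takes the lead at a time $n+t^*$ with $|t^*-T|\le C_1$, and the gap vector at that time is within $C_1$ of $\bar{\mathbf g}(T)$. For $0\le t\le t^*$, the gap vector at time $n+t$ is within $C_1$ of $\bar{\mathbf g}(t)$.

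We call this interval a *phase of $j$*. Since $T\ge L$, condition a) holds automatically for every $l$ with $a_{jl}\ge2$.

### B. A Three-Phase Example

*Proof of Theorem 3.3:* Take $J=\{1,2,3,h\}$, so that $K=17$. Let $a_{12}=a_{23}=a_{31}=-1$, and let all other off-diagonal entries be $2$. Use $\mathbf g=(0,2L,2L,2L)$ in Section IV-D.

By Lemma 5.1, the indices $1,2,3$ take the lead cyclically forever. The gap of $h$ stays positive, so $\pi_h\le1/2$ and $n_h=\infty$. Proposition 4.2 gives $G_\infty=1$.

Successive values of $T$ satisfy $T'\ge2T-C_1$, so they tend to infinity. Halfway through a phase of $j$, all other gaps are at least $T/2-C_1-1$. Hence $\mathbf e_1,\mathbf e_2,\mathbf e_3$ are accumulation points of $\boldsymbol\pi^n$, and therefore of $\mathbf x^n$. Since $p_{\mathsf C_1}\to1$, the beamformer of $\mathsf C_1$ has the two claimed accumulation points. ■

### C. The Universal Machine

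*Proof of Theorem 3.1:* We first rewrite $\mathcal U$ as a program on three positive numbers $\mathbf b=(b_0,b_1,b_2)$. The value $v$ of counter $r\in\{1,2\}$ is encoded by $b_r=4^vb_0/2$.

- To increment counter $r$, double $b_r$ twice.
- To decrement it, double each of the other two numbers twice.
- To branch, test whether $b_r>b_0$.

Before every instruction of $\mathcal U$, double $b_0,b_1,b_2$ once each, in this order. The new program consists of doublings, tests, and a halt. No instruction is its own successor, and no successor of a test is its predecessor. At every test, the two compared numbers differ by a factor of at least two. We start from

$$\mathbf b=(2\Lambda,4^\nu\Lambda,\Lambda),\qquad \Lambda=4L(\nu+1).$$

*The matrix.* The halt is the index $h$. Every other instruction $I$ has a block of indices, whose gaps store a linear form $\lambda_I(\mathbf b)$ in a quantity $\sigma_I$.

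| Instruction $I$ | Block | $\lambda_I(\mathbf b)$ | $\sigma_I$ |
|---|---|---|---|
| double $b_r$ | $I_1,I_2,I_3$ | $b_r$ | $g_{I_1}-2g_{I_2}+g_{I_3}$ |
| test $b_r>b_0$ | $I_+,I_-$ | $b_r-b_0$ | $g_{I_-}-g_{I_+}$ |

A row of $\mathbf a$ *calls* an instruction if its entries on that instruction's block are $(-1,2,5)$ for a doubling, $(-1,-1)$ for a test, or $-1$ for the halt. The rows are as follows. All unspecified off-diagonal entries, including those of row $h$, equal $3$.

- Row $I_1$ is $(0,-1,-2)$ on its own block.
- Row $I_2$ is $(2,0,-1)$ on its own block. If $I$ doubles $b_r$, its entry at the last index of every other doubling or test block $I'$ is $3+\partial\lambda_{I'}/\partial b_r$.
- Row $I_3$ is $(4,2,0)$ on its own block and calls the successor of $I$.
- Rows $I_+$ and $I_-$ are $(0,0)$ on their own block. They call the successors for a true and a false test, respectively.

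Motion along row $I_2$ changes every $\sigma_{I'}$, including $\sigma_I$, at the rate $\partial\lambda_{I'}/\partial b_r$. Motion along any other row changes none of them. The matrix meets the requirements of Section IV-A. It does not depend on $\nu$ or $\Gamma$, so neither does $K=3D+5$.

*The input.* Give the first instruction the gaps $(0,\Lambda,2\Lambda+b_0)$. Give every other doubling of $b_r$ the gaps $(\Lambda,\Lambda,\Lambda+b_r)$, give every test of $b_r$ the gaps $(b_0,b_r)$, and give $h$ the gap $\Lambda$. Then $\sigma_I=\lambda_I(\mathbf b)$ for all $I$. Section IV-D turns this vector into a channel $\mathcal H_\nu$ with property 1).

*Correctness.* We claim that the lead follows the program. A doubling $I$ runs through phases of $I_1,I_2,I_3$. A test has one phase, of $I_+$ or $I_-$ according to its outcome.

Number the phases $t=0,1,\dots$, and assume that Lemma 5.1 has applied as claimed to all phases before $t$. We regard $b_r$ as doubled at the end of the phase of $I_2$. An instruction of $\mathcal U$ takes at most 21 phases, so at the start of phase $t$,

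$$b_{\min}:=\min_rb_r\ge2^{\lfloor t/21\rfloor}\Lambda .$$

Let $\tilde{\mathbf b}$ start equal to $\mathbf b$. Whenever $b_r$ is doubled, add that phase's value of $T$ to $\tilde b_r$. Each phase adds an error of at most $4C_1$ to each $\sigma_I$. With $C_2=4C_1+4$, it follows that

$$|\sigma_I-\lambda_I(\tilde{\mathbf b})|\le C_2(t+1)\qquad\text{for all }I. \tag{17}$$

If phase $s<t$ is a phase of $I_2$, it starts with $g_{I_2}=0$ and $g_{I_1}\le C_1$. Its value $T=\sigma_I-g_{I_1}$ is thus within $2C_2(s+1)$ of $\tilde b_r$. This phase changes $\tilde b_r/b_r$ by at most $C_2(s+1)/b_r$. For large $L$, we obtain

$$\Big|\frac{\tilde b_r}{b_r}-1\Big|\le\frac{C_2}{\Lambda}\sum_{s\ge0}(s+1)2^{-\lfloor s/21\rfloor}\le\frac1{10}.$$

The same choice of $L$ makes the right side of (17) at most $b_{\min}/10$. Consequently, if $I$ is a doubling, or a test that is being called or executed, then

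$$\operatorname{sign}\sigma_I=\operatorname{sign}\lambda_I(\mathbf b),\qquad |\sigma_I|\ge b_{\min}/2\ge2L. \tag{18}$$

We now apply Lemma 5.1 to phase $t$, with leader $j$. For $j=I_1$ take $k=I_2$, and for $j=I_2$ take $k=I_3$. If row $j$ calls a doubling or the halt, take the index with entry $-1$. If it calls a test, take the member of that block with the smaller gap. By (18), this is the correct outcome. In every case $a_{jk}=-1$ and $a_{kj}>0$.

All $l\notin\{j,k\}$ have $a_{jl}\ge2$, with three exceptions.

- If $j=I_1$ and $l=I_3$, then $\bar g_l(T)=\sigma_I$.
- If row $j$ calls a test $I$ and $l$ is the other member of its block, then $\bar g_l(T)=|\sigma_I|$.
- If $\{j,l\}=\{I_+,I_-\}$, then $\bar g_l(T)=g_l=|\sigma_I|$.

Thus (18) gives condition a). Condition b) concerns only the third case. The largest gap grows by a factor of at most $7$ per phase. For $L$ large enough, independently of $t$ and $\nu$,

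$$T\le7^t4^{\nu+2}\Lambda\le q^{2^{\lfloor t/21\rfloor}\Lambda/2}\le q^{g_l}.$$

This completes the induction.

*Halting.* If $\mathcal U$ never halts, the gap of $h$ stays positive, and $n_h=\infty$.

If $\mathcal U$ halts, then $h$ takes the lead from some index $i$. During the next $\lfloor\sqrt L\rfloor$ steps, the differences $\ell_l-\ell_h$ with $l\notin\{i,h\}$ stay above $L/2$, because the steps are bounded. Thus $\boldsymbol\pi$ stays within $O(q^{-L})$ of $[\mathbf e_i,\mathbf e_h]$. By (3), $\ell_i-\ell_h$ reaches at least $c_0\lfloor\sqrt L\rfloor/2-2E$. For large $L$, this gives $\pi_h>1-\tau$, so $n_h<\infty$.

Proposition 4.2 and Lemma 4.1 now give property 2). ■

The input can also be placed in the initial point instead of the channel. Set all $\eta$'s to zero, and start from the shapes used in Section IV-D with $p_{\mathsf E_j}=p_{\mathsf W}=P/2$. The same proof then shows that, for one fixed channel, it is undecidable which initial points lead to the optimal value.

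## VI. Conclusion

The stationarity guarantee for ECCAA and ICCAA cannot be supplemented, for general channels, by convergence of the iterates or by any computable rate. With a fixed number of users and two antennas per node, both algorithms can carry out an arbitrary computation whose outcome decides whether they approach the global optimum. Our channels are highly structured, and the computation takes place in receive coefficients that tend to zero. The results therefore do not conflict with the fast convergence seen in simulations. Whether useful rates hold for randomly drawn channels is not settled here.

## Appendix A: Proof of Lemma 5.1

All constants below depend only on $\mathbf a$ and $E$. If there is no exceptional index $i$, omit the statements about it. Put $\zeta_l(t)=\ell_l^{n+t}-\ell_j^{n+t}$, so that $\pi_l^{n+t}\le q^{-2\zeta_l(t)}$. Let $t^*$ be the first $t$ at which

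$$\zeta_k(t)\le0\qquad\text{or}\qquad\|\boldsymbol\zeta(t)-\bar{\mathbf g}(t)\|_\infty>\sqrt L .$$

Since $\bar g_k(t)=T-t$, we have $t^*\le T+\sqrt L+1$.

Consider pairs $(l,t)$ with $l\ne j$ and $t<t^*$. Call a pair *critical* if $l=i$ and $t\le T/2$, or if $l=k$ and $t>T/2$. Every other pair has $\bar g_l(t)\ge L/2$, by linearity, condition a), $T\ge L$, and $a_{ji}\ge1$. For such a pair, $\zeta_l(t)\ge\bar g_l(t)/2$, and hence

$$\pi_l^{n+t}\le q^{-\bar g_l(t)}\le q^{-L/2}. \tag{19}$$

The sum of these weights is $O(1)$. Indeed, it is bounded by a geometric series when $a_{jl}\ne0$, and by condition b) when $a_{jl}=0$.

By (19), $\boldsymbol\pi^{n+t}$ is within $O(q^{-L/2})$ of $[\mathbf e_i,\mathbf e_j]$ for $t\le T/2$, and of $[\mathbf e_j,\mathbf e_k]$ for $t>T/2$. For large $L$, (3) gives $V_i-V_j\ge c_0/2$ in the first range and $V_j-V_k\ge c_0/2$ in the second. Sum forward from $\zeta_i(0)\ge0$ and backward from $\zeta_k(t^*-1)>0$. For the critical pairs, this gives

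$$\zeta_i(t)\ge\tfrac12c_0t-2E,\qquad \zeta_k(t)\ge\tfrac12c_0(t^*-1-t)-2E .$$

Their weights therefore also sum to $O(1)$.

We conclude that $\sum_{t<t^*}(1-\pi_j^{n+t})=O(1)$. Since $\mathbf V$ is Lipschitz and $\mathbf V(\mathbf e_j)=\mathbf a_j$,

$$\|\boldsymbol\zeta(t)-\bar{\mathbf g}(t)\|_\infty=O(1)\qquad(0\le t\le t^*).$$

For large $L$, the second stopping condition cannot occur. Hence $\zeta_k(t^*)\le0<\zeta_k(t^*-1)$ and $t^*=T+O(1)$.

Throughout the phase, $\min_l\zeta_l(t)=O(1)$, so the gap vector is within $O(1)$ of $\bar{\mathbf g}(t)$. At time $t^*$, all $\zeta_l$ with $l\notin\{j,k\}$ are at least $2L-O(1)\ge L$. Thus $k$ takes the lead, with $j$ as the exceptional index. ■

## Appendix B: Proof of Proposition 3.4

The proofs of Theorems 4.1 and 4.2 in [1] show the following for every accumulation point $(\bar{\mathbf u},\bar{\mathbf v})$ of the iterates, with unit-norm receivers. Each $\bar{\mathbf u}_k$ maximizes the SINR of user $k$ given $\bar{\mathbf v}$, and $\bar{\mathbf v}$ maximizes $G(\bar{\mathbf u},\cdot)$, with value $\gamma=G_\infty$. If all $M_k=1$, this is the claim.

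Let all $N_k=1$. We use the scaling argument familiar from [18]. With $\bar{\mathbf u}$ fixed, the vector $\bar{\mathbf r}$ of transmit powers satisfies $\bar{\mathbf r}\ge\gamma(\mathbf F\bar{\mathbf r}+\mathbf f)$, where $\mathbf F\ge0$ holds the normalized cross gains and $\mathbf f>0$ the normalized noise powers. So $\gamma\mathbf F$ has spectral radius below one, and

$$\hat{\mathbf r}=\gamma(\mathbf I-\gamma\mathbf F)^{-1}\mathbf f\le\bar{\mathbf r}.$$

Some $\hat r_k$ equals $P_k$, since otherwise $\gamma$ could be increased. Thus $\mathcal S=\{l:\hat r_l=\bar r_l\}$ contains a user at full power.

From $\bar{\mathbf r}-\hat{\mathbf r}\ge\gamma\mathbf F(\bar{\mathbf r}-\hat{\mathbf r})$, each $l\in\mathcal S$ receives no interference from outside $\mathcal S$ and has SINR exactly $\gamma$. The receiver $\bar{\mathbf u}_l$ minimizes the convex quadratic $Q_l$ at fixed direct gain. The terms from outside $\mathcal S$ vanish there together with their gradients, so $\bar{\mathbf u}_l$ remains optimal when those users are removed.

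For any feasible powers $\mathbf r$, choose $l\in\mathcal S$ minimizing $t=r_l/\bar r_l$. Then $t\le1$. The SINR of $l$ is at most its best SINR in the subnetwork $\mathcal S$ with powers $t\bar{\mathbf r}$, which is at most $\gamma$. Hence $G^*=\gamma$. ■
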